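# Black-Box Limits of Undetectable Watermarks for Non-Consecutive Excerpts

Claude

*Autonomous unpublished manuscript*

## Abstract

Christ, Gunn and Zamir built undetectable watermarks from one-way functions that are detectable from any consecutive part of a response with enough entropy. They asked whether this extends to non-consecutive parts. We study this question for stateless black-box schemes, meaning schemes in the random oracle model whose detector makes polynomially many queries.

Our main result is a lower bound for the model that outputs $L$ uniform bits. If the surviving positions are chosen independently of the text, the detection probability is at most $L^{1+o(1)}$ times the probability that the likeliest *window*, a fixed set of logarithmically many positions, survives intact, up to any inverse-polynomial error. For subexponentially secure schemes we prove a sharper bound, which characterizes the shift-invariant families of excerpts that can be protected in this model.

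We also construct, for every model, a watermark that is detectable from every evenly spaced excerpt with span $\ell$ and empirical entropy $\sqrt{\ell}\cdot\mathrm{polylog}(\lambda)$, where $\lambda$ is the security parameter. The lower bound shows that no black-box scheme improves the exponent $1/2$.

## 1 Introduction

Suppose a user asks a language model to put a few filler tokens after each token of its answer, and then discards the filler. What remains was written entirely by the model, and may have plenty of entropy, but it contains no two consecutive tokens of the response. This "emoji attack" defeats the watermark of Christ, Gunn and Zamir [CGZ24], whose guarantee covers substrings. Their first open problem is to extend the guarantee to non-consecutive subsets of a response.

There is a natural way to try. Their scheme uses one stretch of text as the input to a pseudorandom function, and uses the output to sample the next stretch. Nothing forces these positions to be adjacent. Any *window* of positions with enough entropy could play the same role, and its signal is visible whenever the whole window survives.

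One might hope to do much better with error correction, with rejection sampling, or with a detector that searches adaptively. We show that in black-box constructions, on uniformly random text of length $L$, these ideas gain very little. Informally:

1. **(Windows are necessary.)** The probability of detecting a random excerpt is at most about $L$ times the probability that it contains the best fixed window.
2. **(Windows are sufficient.)** If any subexponentially secure scheme protects a shift-invariant family of excerpts, then so does a scheme that hashes one fixed set of earlier positions per token.
3. **(Evenly spaced excerpts need square-root entropy.)** Entropy about $\sqrt\ell$ is necessary for excerpts of span $\ell$. It is also sufficient, for every model.
4. **(A short list defeats every scheme.)** There is a public list of $L^{1+\varepsilon}$ ways to erase at most $1\%$ of the text such that every scheme fails on almost all of them. Any list of $L^{1-\varepsilon}$ such erasures can be survived.

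The lower bounds let the watermarking algorithm run for unlimited time and know the attack distribution. They also tell the detector which positions survived. They do not apply to constructions from specific assumptions such as learning parity with noise (LPN).

### 1.1 Related Work

**Watermarks that hash a context.** Seeding each token with earlier tokens goes back to Kirchenbauer et al. [KGW+23] and Aaronson [Aar22]. Our construction uses Aaronson's exponential sampling rule, together with the idea from [CGZ24] of using a seed only once it has enough empirical entropy. What we add is the choice of contexts.

**Pseudorandom codes.** For uniform text, a robust undetectable watermark is a zero-bit pseudorandom code in the sense of Christ and Gunn [CG24]. Under specific hardness assumptions, such codes give watermarks that tolerate constant rates of noise [CG24, GM24, MMP26]. Mazor, Morgan and Pass [MMP26] note that the basic emoji attack can be handled, but that it is unclear how to handle an overwhelming fraction of filler. From one-way functions, Ghentiyala and Guruswami [GG25] tolerate any sub-constant rate of random bit flips. Wang, Wang, Yu and Zheng [WWYZ27] tolerate many edits over large alphabets by scattering a seed and its hash over non-consecutive positions.

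**Black-box separations.** The closest results are those of Garg, Gunn and Wang [GGW25] and Döttling, Müller and Rajasree [DMR25], who rule out black-box binary pseudorandom codes for a constant rate of random bit flips. The exact black-box threshold for edit budgets is determined in [WWYZ27]. These proofs use hypercontractivity to show that noise keeps the decoder from finding any unpredictable oracle point used by the encoder.

That statement is false when the attacker has only polynomially many options, as in items 3 and 4, because the encoder can run the decoder on every option. Our proof allows these common queries and instead bounds the total evidence they can provide. It recovers the random oracle separation for bit flips as a special case.

**Techniques.** Learning the likely oracle queries is the method of Impagliazzo and Rudich [IR89] and Barak and Mahmoody [BM09]. Lemma 3 is a variant of [GGW25, Lemma 1]. The use of Hölder's inequality in Lemma 5 is a sequential form of Finner's inequality [Fin92].

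### 1.2 Organization of the Paper

Section 2 gives the definitions and states our theorems. Section 3 explains the lower bound in an idealized case. Section 4 contains the constructions, and Section 5 proves the lower bound. Section 6 applies it to removal attacks and proves the characterization. Section 7 lists open problems.

## 2 Modeling the Problem

### 2.1 Preliminaries

We write $\lambda$ for the security parameter and $\log$ for the base-2 logarithm. Asymptotic statements hold for all sufficiently large $\lambda$. Responses have length at most $L$, where $\lambda\le L\le\mathrm{poly}(\lambda)$, over a token set $\mathcal T$ of size at most $\mathrm{poly}(\lambda)$.

Given a prompt and tokens $x_1,\dots,x_{i-1}$, a model returns a distribution $p_i$ for the next token. The *uniform model* ignores its prompt and outputs a uniform string in $\{0,1\}^L$. A scheme that works for every model must work for this one.

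### 2.2 Excerpts and Empirical Entropy

A *pattern* is a set $S\subseteq[L]$, and the corresponding *excerpt* of $x$ is $(S,x_S)$. Its *empirical entropy* is
$$H^S(x)=\sum_{i\in S}\log\frac1{p_i(x_i)}.$$
For intervals this is the definition in [CGZ24].

**Definition 1.** A *$t$-window* is a subset of $[L]$ of size $t$. For a distribution $\mu$ over patterns, let
$$\alpha_t(\mu)=\max_{|W|=t}\ \Pr_{S\sim\mu}[W\subseteq S].$$

### 2.3 Black-Box Watermarks

**Definition 2.** A *black-box scheme* uses a uniformly random function $\mathcal O$ from a finite set to $\{0,1\}$, and an independent key in $\{0,1\}^K$ drawn from any distribution. It has two randomized algorithms with access to both.

- $\mathsf{Wat}$ maps a prompt to a response and keeps no state between calls.
- $\mathsf{Detect}$ accepts or rejects an excerpt after at most $T$ adaptive queries to $\mathcal O$.

We require $K,T\le\mathrm{poly}(\lambda)$ and place no other bound on computation.

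The *soundness error* $\delta$ is the largest probability that a fixed excerpt is accepted. Let $\xi(n)$ be the best advantage of an unbounded algorithm in distinguishing $\mathsf{Wat}$ from the model using $n$ adaptively chosen prompts, without access to the key or to $\mathcal O$.

**Definition 3.** A black-box scheme is *secure* if $\delta$ and $\xi(n)$ are negligible for every polynomial $n$. It is *subexponentially secure* if $\delta\le 2^{-\lambda^c}$ and $\xi(2^{\lambda^c})\le2^{-\lambda^c}$ for some constant $c>0$.

This is the setting of [GGW25]. A fully black-box construction of a stateless, sound, undetectable watermark from one-way functions yields a secure scheme in this sense.

For the uniform model, let $\mathrm{Det}(\mu)$ be the probability that $\mathsf{Detect}$ accepts $(S,X_S)$, where $X\leftarrow\mathsf{Wat}$ and $S\sim\mu$ is independent of everything else. We write $\mathrm{Det}(S)$ when $\mu$ is concentrated on $S$.

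**Definition 4.** A pattern $S=\{a,a+d,\dots,a+(n-1)d\}$ is *strided*, with *span* $\ell=nd$. A scheme is *$b(\ell)$-stride-complete* if, for every prompt and except with negligible probability, the detector accepts every strided excerpt of the response $x$ with $H^S(x)\ge b(\ell)$.

Substrings are the case $d=1$, and the basic emoji attack is the case $d=2$.

### 2.4 Statement of our Theorems

**Theorem 1.** *Consider a black-box scheme for the uniform model.*

*(a) If it is secure, then for all constants $c,\varepsilon>0$, all $1\le t\le c\log\lambda$ and all $\mu$,*
$$\mathrm{Det}(\mu)\le L^{1+\varepsilon}\,\alpha_t(\mu)+\lambda^{-c}.$$

*(b) If it is subexponentially secure, then there is a constant $c>0$ such that, for $t=\lfloor\lambda^c\rfloor$ and all $\mu$,*
$$\mathrm{Det}(\mu)\le 2^{35}\cdot\frac Lt\cdot\alpha_t(\mu)+2^{-t/2}.$$

Up to its constant, the main term in (b) is the union bound for a scheme that signs $L/t$ disjoint windows. This leads to a characterization.

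**Theorem 2.** *Let $\mathcal F=\mathcal F_\lambda$ be a nonempty family of patterns closed under cyclic shifts of $[L]$. For the uniform model, the following are equivalent.*

1. *Some subexponentially secure black-box scheme has $\mathrm{Det}(S)\ge1/2$ for every $S\in\mathcal F$.*
2. *For some $t\ge\lambda^{\Omega(1)}$ there is a random $t$-window $W$ with $\min_{S\in\mathcal F}\Pr[W\subseteq S]=\Omega(t/L)$.*
3. *Some subexponentially secure context scheme (Section 4), with possibly non-uniform key generation, has $\mathrm{Det}(S)\ge1-2^{-\lambda^{\Omega(1)}}$ for every $S\in\mathcal F$.*

*The implication from 1 to 2 holds without closure under shifts.*

Next we determine the exponent for strided excerpts.

**Theorem 3.** *(a) For every model and every $\log^2\lambda\le\kappa\le\lambda$, there is an efficient secure scheme that calls the model once per token and is $O(\kappa^2\log^2L\cdot\sqrt\ell)$-stride-complete.*

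*(b) For every constant $0<\varepsilon<1/2$, there is a distribution $\mu$ on strided patterns of size $\lfloor L^{1/2-\varepsilon}\rfloor$ such that every secure black-box scheme for the uniform model has $\mathrm{Det}(\mu)\le L^{-\varepsilon}$.*

Taking $\kappa=\lambda^{1/3}$ in (a) extends the $O(\lambda\sqrt\ell)$ guarantee of [CGZ24] from substrings to all strides. By (b), no secure black-box scheme for the uniform model is $\lambda^c\ell^{1/2-2\varepsilon}$-stride-complete once $L^\varepsilon\ge2\lambda^c$. This lower bound uses large strides, and makes no claim about substrings.

**Theorem 4.** *Fix constants $\eta,\varepsilon\in(0,1)$, and consider the uniform model and patterns of size at least $(1-\eta)L$.*

*(a) There is a list of $\lceil L^{1+\varepsilon}\rceil$ such patterns whose uniform distribution $\mu$ has $\mathrm{Det}(\mu)\le L^{-\varepsilon/2}$ for every secure black-box scheme.*

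*(b) For every list of at most $L^{1-\varepsilon}$ such patterns, some subexponentially secure black-box scheme detects all of them except with negligible probability.*

## 3 Simplified Lower Bound

This section is motivation only. Suppose there are $m$ patterns and that, on every text, the $m$ corresponding runs of the detector read disjoint parts of the oracle. Ignore the key. For a fixed text, all $m$ runs accept with probability at most $\delta^m$. There are $2^L$ texts, so a text that satisfies all the runs is unlikely to exist unless $m\log(1/\delta)\lesssim L$.

A scheme can therefore protect many more than $L$ patterns only if their runs share oracle answers. Three issues arise in turning this into a proof.

First, all runs may read some predictable points. We reveal those points in advance and show that, by undetectability, the text is nearly independent of them.

Second, runs may agree on an unpredictable point. We show that many runs can do so only when some window is likely to survive.

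Third, the detector is adaptive. The watermarking algorithm can choose a text for which different oracle answers point to the same location, so that even disjoint excerpts lead to a common query. Arranging this should also use up part of the $L$ available bits. We account for it by discounting each run's probability of reaching a point by the evidence that run has already received.

## 4 Constructing Watermarks for Non-Consecutive Excerpts

### 4.1 The Context Scheme

The scheme has a parameter $\kappa\ge1$. Its key is a list of *contexts* $C_i\subseteq[i-1]$, one for each $i\in[L]$. The oracle supplies independent exponential variables $R(i,y,a)$ of mean 1, for $y\in\mathcal T^{C_i}$ and $a\in\mathcal T$.

As in [CGZ24], we treat these as real numbers. Polynomial precision changes a response or a verdict with probability $2^{-\Omega(\lambda)}$. Let $\gamma$ be Euler's constant and put $\tau(k)=\sqrt{8\kappa k}+4\kappa$.

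> **Algorithm 1: $\mathsf{Wat}$.** For $i=1,2,\dots$ until the response ends:
> 1. Obtain $p_i$ from the model.
> 2. If $H^{C_i}(x)\ge\kappa$, call $i$ *active* and set $x_i=\arg\min_a R(i,x_{C_i},a)/p_i(a)$.
> 3. Otherwise sample $x_i\sim p_i$ with fresh randomness.

> **Algorithm 2: $\mathsf{Detect}(S,x_S)$.** Let $I=\{i\in S:\emptyset\ne C_i\subseteq S\}$. Accept if
> $$\sum_{i\in I}\Big(\ln\frac1{R(i,x_{C_i},x_i)}-\gamma\Big)\ge\tau(|I|).$$

**Lemma 1.** *For every model and every fixed choice of contexts:*

*(a) $\delta\le e^{-\kappa}$.*

*(b) One response has exactly the model's distribution, and $\xi(n)\le n^2L2^{-\kappa}$.*

*(c) Condition on the response $x$, and fix $S\subseteq[|x|]$. If the active positions of $I$ have total empirical entropy at least $3\tau(|I|)$, the detector accepts with probability at least $1-e^{-\kappa}$.*

*Proof.* Let $G=\ln(1/R)-\gamma$ for an exponential $R$ of mean 1. For $|\beta|\le1/2$,
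$$\ln\mathbb E\,e^{\beta G}=\ln\Gamma(1-\beta)-\gamma\beta=\sum_{j\ge2}\frac{\zeta(j)\beta^j}{j}\le2\beta^2.$$
Take $|\beta|=\min\{1/2,\sqrt{\kappa/(2k)}\}$. Markov's inequality shows that a sum of $k$ independent copies of $G$ is at least $\tau(k)$ with probability at most $e^{-\kappa}$, and is at most $-\tau(k)$ with probability at most $e^{-\kappa}$. This gives (a).

For independent exponentials $R_a$, the minimizer of $R_a/p(a)$ has distribution $p$, and the minimum is an independent exponential of mean 1. Different positions use different oracle values, so one response has the model's distribution.

For (c), the same facts show that the summands in Algorithm 2 are independent given $x$. An inactive summand is distributed as $G$, and an active one as $G+\ln(1/p_i(x_i))$. Since $3\ln2>2$, the lower tail bound proves (c).

It remains to bound $\xi(n)$. Compare $\mathsf{Wat}$ with an ideal version that uses a fresh oracle for each response. The two can be coupled to agree until some active position $i$ has $x_{C_i}=y_{C_i}$ for an earlier response $y$. In the ideal version, for fixed $i$ and $y$, the variable
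$$\prod_{j\in C_i}\frac{\mathbf 1[x_j=y_j]}{p_j(x_j)}$$
has expectation at most 1, because each factor has conditional expectation at most 1. (A factor is 0 if the response has already ended.) On the bad event this variable is at least $2^\kappa$. Markov's inequality and a union bound finish the proof. ∎

We will use the following consequence twice. Since $3\tau(k)\le k$ for $k\ge100\kappa$:

> $(\ast)$ In the uniform model, if every nonempty context has size at least $\kappa$ and $|I|\ge100\kappa$, the detector accepts with probability at least $1-e^{-\kappa}$.

### 4.2 Constructing Stride-Complete Watermarks

Each position guesses the attacker's stride and a suitable context length.

*Proof of Theorem 3(a).* Put $g=1+\log L$. For $d\in[L]$ and integers $0\le k\le\log L$, partition $[L]$ into *$(d,k)$-cells*. Positions $i$ and $i'$ share a cell if $i\equiv i'\pmod d$ and $\lfloor i/(d2^k)\rfloor=\lfloor i'/(d2^k)\rfloor$.

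Each position $i$ independently picks the pair $(d,k)$ with probability $1/(dg^2)$, and lets $C_i$ be the earlier positions in its $(d,k)$-cell. These probabilities sum to at most 1. With the remaining probability, $C_i=\emptyset$. The scheme is secure by Lemma 1.

We prove completeness with $b(\ell)=60\kappa^2g^2\sqrt\ell$. Except with probability $L|\mathcal T|2^{-\kappa}$, every token of the response has empirical entropy at most $\kappa$. Condition on such a response $x$. By Lemma 1(b), this does not change the distribution of the contexts.

Fix a strided $S\subseteq[|x|]$ with stride $d$, size $n$ and $H^S(x)\ge b(nd)$. Since $H^S(x)\le\kappa n$, we have $n\ge d$.

*The signal.* The dyadic decomposition of an interval splits $S$ into at most $2g$ cells of stride $d$. Call $i\in S$ *eligible* if the earlier positions of its cell have empirical entropy at least $\kappa$. The ineligible positions of one cell have total entropy at most $2\kappa$. So the eligible positions have total entropy at least $56\kappa^2g^2\sqrt{nd}$.

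An eligible position picks the pair defining its cell with probability $1/(dg^2)$, and in that case it is active and lies in $I$. The total entropy $Y$ of these positions is a sum of independent variables in $[0,\kappa]$, with mean at least $56\kappa^2\sqrt{n/d}$. By a Chernoff bound, $Y\ge28\kappa^2\sqrt{n/d}$ except with probability $e^{-\kappa}$.

*The noise.* If $i\in I$ picked stride $d'$, then $i-d'\in S$, so $d$ divides $d'$. A position picks a multiple of $d$ with probability at most $\sum_{u\le L}1/(udg)\le1/d$. Hence $\mathbb E\,e^{|I|}\le e^{2n/d}$, and $|I|\le2n/d+\kappa\le3\kappa n/d$ except with probability $e^{-\kappa}$.

When both bounds hold, $3\tau(|I|)\le27\kappa\sqrt{n/d}\le Y$, so Lemma 1(c) applies. A union bound over the at most $L^3$ strided patterns completes the proof. ∎

This detector does not need to be told $S$. It can try every start and stride, which multiplies $\delta$ by at most $L^2$. Replacing the oracle by a pseudorandom function, as in [CGZ24, Lemma 1], gives the same guarantees against polynomial-time distinguishers from any one-way function.

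## 5 Necessity of Windows

Theorem 1 follows from a quantitative bound.

**Theorem 5.** *Consider a black-box scheme for the uniform model and a distribution $\mu$ over patterns. Let $1\le t\le L$, $r\ge17$ and $B\ge\max\{K,T,L,2^t,2^r\}$ be integers. Put $\alpha=\max\{\alpha_t(\mu),1/B\}$ and $\xi=\xi(B^{r^2+5})$. Then*
$$\mathrm{Det}(\mu)\le3B^{33/r}\,\frac{\alpha L}{\log B}+B\delta+3\xi+\frac6B.$$

Throughout this section $\rho=1/(r-1)$, so that $r\rho=1+\rho$. We replace any output of $\mathsf{Wat}$ outside $\{0,1\}^L$ by $0^L$. This changes $\mathrm{Det}(\mu)$ by at most $\xi$ and does not increase $\xi$.

### 5.1 Agreement Requires a Likely Window

In the next lemma, $f(x)$ will be the probability that a run of the detector queries a given oracle point.

**Lemma 2.** *Let $(S,f)$ be a random pair, where $S\sim\mu$ and $f:\{0,1\}^L\to[0,1]$ depends only on the coordinates in $S$. Let $w=\mathbb E_{f,x}f(x)$ for uniform $x$. Then*
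$$\mathbb E_x\big(\mathbb E_f\,f(x)^\rho\big)^r\le\big(2^tw^\rho+L\,2^{r+14t}\alpha^{r-2}\big)\,w.$$

*Proof.* We reveal the bits of $x$ in an adaptively chosen order. For a partial assignment $y$, let $f(y)$ be the average of $f$ over the completions of $y$, and put
$$w(y)=\mathbb E_f\,f(y),\qquad\Psi(y)=\big(\mathbb E_f\,f(y)^\rho\big)^r.$$
The process $w(y)$ is a martingale. Initially $\Psi\le w^{1+\rho}$ by Jensen's inequality, and we must bound the expected final value of $\Psi$.

If $\Psi(y)=0$, it stays 0. Otherwise let $\nu$ be the distribution of $(S,f)$ reweighted in proportion to $f(y)^\rho$. Revealing $x_i$ multiplies $\Psi$ by $(\mathbb E_\nu u_f^\rho)^r$, where $u_f=f(y,x_i)/f(y)$. The ratio $u_f$ lies in $[0,2]$, has mean 1 over $x_i$, and equals 1 if $i\notin S$. Call an unrevealed coordinate $i$ *safe* if $\nu(i\notin S)\ge2\rho$. We prove three claims.

*Claim 1: revealing any coordinate multiplies $\Psi$ by at most $2^\rho$ in expectation.* Indeed, $(\mathbb E_\nu u_f^\rho)^r\le\mathbb E_\nu u_f^{1+\rho}\le2^\rho\,\mathbb E_\nu u_f$.

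*Claim 2: revealing a safe coordinate does not increase $\Psi$ in expectation.* Let $\eta=\nu(i\notin S)$. The case $\eta=1$ is trivial. Otherwise let $\bar u=\mathbb E_\nu[u_f\mid i\in S]$, which has mean 1 over $x_i$. By Jensen's inequality the multiplier is at most $\phi(\bar u)$, where
$$\phi(u)=\big(\eta+(1-\eta)u^\rho\big)^r.$$
Differentiating twice and using $(r-1)\rho=1$ shows that $\phi''(u)$ has the sign of $\rho(1-\eta)u^\rho-(1-\rho)\eta$. For $0<u\le2$,
$$\rho(1-\eta)u^\rho\le2\rho(1-\eta)\le\eta(1-\rho).$$
So $\phi$ is concave on $[0,2]$, and $\mathbb E\,\phi(\bar u)\le\phi(1)=1$.

*Claim 3: if at least $2t$ coordinates are unrevealed and none is safe, then $\Psi(y)\le2^r3^{8t}\alpha^{r-2}w(y)$.* Let $U$ consist of $2t$ unrevealed coordinates, and let $G$ be the event $|U\setminus S|\le8\rho t$. Since $\mathbb E_\nu|U\setminus S|\le4\rho t$, we have $\nu(G)\ge1/2$.

A random $t$-subset of $U$ avoids $k\le t/2$ given elements with probability $\prod_{s<k}\frac{t-s}{2t-s}\ge3^{-k}$. Since $8\rho t\le t/2$, averaging over these subsets shows that the original distribution satisfies $\Pr[G]\le3^{8\rho t}\alpha$. By Hölder's inequality,
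$$\mathbb E_f\,f(y)^\rho\le2\,\mathbb E\big[f(y)^\rho\mathbf 1_G\big]\le2\Pr[G]^{1-\rho}\,w(y)^\rho.$$
Raising this to the power $r$, and using $r(1-\rho)\ge r-2$ and $w(y)\le1$, gives $\Psi(y)\le 2^r\Pr[G]^{r-2}w(y)$. The claim follows.

Now, while at least $2t$ coordinates remain, reveal a safe coordinate if there is one, and any coordinate otherwise. By the three claims, each such step adds at most $2^r3^{8t}\alpha^{r-2}w$ to $\mathbb E\,\Psi$. The remaining steps, fewer than $2t$, multiply $\mathbb E\,\Psi$ by at most $2^{2t\rho}\le2^t$. Finally, $2\cdot3^8\le2^{14}$. ∎

### 5.2 Removing the Key and the Predictable Queries

A *trial* $\sigma$ consists of a pattern $S\sim\mu$ and the detector's coins. A *view* consists of a key and a partial table of oracle values.

Fix a view and a point $q$ outside its table. Let $f_{q,\sigma}(x)$ be the probability that the detector, on trial $\sigma$ and text $x$, queries $q$ when the oracle is a uniform completion of the table. Let $w_q=\mathbb E_{\sigma,x}f_{q,\sigma}(x)$ for uniform $x$. Note that $\sum_qw_q\le T$.

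Start with the real key and an empty table. While some $q$ outside the table has $w_q>B^{-r^2}$, add the first such point together with its real value. Let $V$ be the final view. Given $V$, the rest of the oracle is uniform.

**Lemma 3.** *Let $X\leftarrow\mathsf{Wat}$, and let $X'$ be uniform and independent of $V$. The statistical distance $\Delta$ between $(V,X)$ and $(V,X')$ is at most $\xi+2/B$.*

*Proof.* Consider a run of the detector with the real key and oracle, on an independent trial and a uniform text. Conditioned on the current view, each point added to the table is queried by this run with probability more than $B^{-r^2}$. So the expected size of the table is at most $TB^{r^2}$.

Call a final view *short* if its table has at most $N=B^{r^2+2}$ entries. Then $V$ is short except with probability $1/B$. For each key, the short views are leaves of depth at most $N$ in a binary decision tree. Hence there are at most $2^{K+N}$ short views.

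Choose sets $A_v\subseteq\{0,1\}^L$ with $\Delta=\Pr[X\in A_V]-\Pr[X'\in A_V]$. For $n=B^{r^2+5}$ strings $x^1,\dots,x^n$, define
$$Z_v=\frac1n\sum_{k=1}^n\mathbf 1[x^k\in A_v]-2^{-L}|A_v|,\qquad Z^*=\max\Big\{0,\ \max_{v\text{ short}}Z_v\Big\}.$$
On $n$ watermarked responses, statelessness gives $\Delta=\mathbb E\,Z_V\le\mathbb E\,Z^*+1/B$. On $n$ uniform strings, Hoeffding's lemma gives
$$\mathbb E\,Z^*\le\sqrt{\frac{\ln(2^{K+N}+1)}{2n}}\le\frac1B.$$
Since $Z^*\in[0,1]$ is a function of the strings alone, its two expectations differ by at most $\xi$. ∎

From now on, $f_{q,\sigma}$ and $w_q$ refer to the view $V$.

### 5.3 Assigning Owners to Oracle Answers

Let
$$m=\max\Big\{1,\ \Big\lfloor\frac r{\alpha B^{33/r}}\Big\rfloor\Big\}\le B^2.$$
Draw one response $X\leftarrow\mathsf{Wat}$ and $m$ independent trials $\sigma_1,\dots,\sigma_m$. *Run $j$* is the detector's execution on $X$ and $\sigma_j$. With the real oracle, each run accepts with probability $\mathrm{Det}(\mu)$.

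We simulate the runs in order, starting from the information $\mathcal H_0=(V,X,\sigma_1,\dots,\sigma_m)$. *Step $k$* begins when a run asks for a point $q_k$ that is outside $V$ and has not been revealed. We first choose a set of *owners* $J_k\subseteq[m]$ by the rule below. If $|J_k|\ge r$, we *abort* without executing the step. Otherwise we reveal $a_k=\mathcal O(q_k)$. There are at most $mT$ steps.

Let $\mathcal H_k=(\mathcal H_0,a_1,\dots,a_k)$, and define
$$z_k=2\Pr[\mathcal O(q_k)=a\mid\mathcal H_{k-1}]\Big|_{a=a_k},\qquad\Lambda_j^k=\prod_{k'\le k:\ j\in J_{k'}}z_{k'}.$$
The answers need not be uniform given $X$. The likelihood ratio $\Lambda_j^k$ measures the evidence in the answers owned by $j$.

For a set $E$ of oracles, let $M_j^k(E)$ be the probability of $E$ under a *uniform* oracle consistent with $V$ and with those of the first $k$ answers that $j$ owns. Put
$$N_j^k(E)=M_j^k(E)/\Lambda_j^k.$$
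We write $N_j^k(q)$ when $E$ is the set of oracles on which run $j$ queries $q$, and $N_j^k(\mathrm{acc})$ when $E$ is the set on which it accepts. The ownership rule is
$$J_k=\{j:\ N_j^{k-1}(q_k)\ge B^{-5}\}.$$
Both $q_k$ and $J_k$ are determined by $\mathcal H_{k-1}$. All processes are frozen when the simulation ends, and we omit the superscript for final values.

**Lemma 4.** *For every $E$ determined by $\mathcal H_0$, the process $N_j^k(E)$ is a nonnegative supermartingale that changes only at steps owned by $j$. In particular, $\mathbb E[1/\Lambda_j]\le1$.*

*Proof.* At a step owned by $j$, let $M_a$ be the value of $M_j^k(E)$ if the answer is $a$, and let $\pi_a$ be the conditional probability of that answer. Then
$$\mathbb E\Big[\frac{M_j^k(E)}{z_k}\,\Big|\,\mathcal H_{k-1}\Big]=\sum_{a:\,\pi_a>0}\pi_a\,\frac{M_a}{2\pi_a}\le\frac{M_0+M_1}2=M_j^{k-1}(E).$$
Other steps change neither $M_j^k$ nor $\Lambda_j^k$. For the last statement, let $E$ contain all oracles. ∎

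**Lemma 5.** *The simulation aborts with probability at most $\Delta+1/B$.*

*Proof.* If $m<r$, it never aborts, so assume $m\ge r$. Define
$$\Phi^k=\sum_{\substack{A\subseteq[m]\\|A|=r}}\ \sum_{q\notin V}\ \prod_{j\in A}N_j^k(q)^\rho.$$
An executed step changes at most $r-1=1/\rho$ factors of each product. By Hölder's inequality and Lemma 4, $\Phi^k$ is therefore a supermartingale. An abort implies $\Phi\ge B^{-5r\rho}\ge B^{-10}$, so
$$\Pr[\text{abort}]\le\mathbb E\min\{1,B^{10}\Phi^0\}.$$

The quantity $\Phi^0$ is a function of $\mathcal H_0$, with $N_j^0(q)=f_{q,\sigma_j}(X)$. Replacing $X$ by an independent uniform string changes the right side by at most $\Delta$. After this replacement, independence of the trials gives
$$\mathbb E[\Phi^0\mid V]=\binom mr\sum_{q\notin V}\mathbb E_x\big(\mathbb E_\sigma f_{q,\sigma}(x)^\rho\big)^r.$$
We apply Lemma 2 to each term. We have $w_q^\rho\le B^{-r}\le\alpha^r$, $2^t\le B$ and $L2^{r+14t}\alpha^{-2}\le B^{18}$. So the sum over $q$ is at most $B^{19}\alpha^r\sum_qw_q\le B^{20}\alpha^r$. Also,
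$$\binom mr\le e^r(m/r)^r\le B^2\cdot\alpha^{-r}B^{-33}.$$
Hence $B^{10}\,\mathbb E\,\Phi^0\le1/B$ after the replacement. ∎

**Lemma 6.** *For each $j$, the probability that the simulation does not abort, run $j$ accepts, and $\Lambda_j<B$ is at most $B\delta+\Delta+1/B$.*

*Proof.* Summing over executed steps, let
$$Y_j=N_j(\mathrm{acc})+\sum_{k:\ j\notin J_k}N_j(q_k).$$
By Lemma 4 and the ownership rule, term $k$ of the sum has expectation at most $B^{-5}$ given $\mathcal H_{k-1}$. Since $mT\le B^3$,
$$\mathbb E[Y_j\mid\mathcal H_0]\le M_j^0(\mathrm{acc})+B^{-2}.$$

Suppose there is no abort and run $j$ accepts. If $j$ owns every point outside $V$ that it queries, then $M_j(\mathrm{acc})=1$. Otherwise, let $q_k$ be the first such point in its execution that it does not own. Its earlier answers are all owned or in $V$, so $M_j(q_k)=1$. In both cases $Y_j\ge1/\Lambda_j$.

The event in the lemma thus implies $Y_j>1/B$. By Markov's inequality, its probability is at most
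$$\mathbb E\min\{1,B\,M_j^0(\mathrm{acc})\}+1/B.$$
Replace $X$ by an independent uniform string, at a cost of $\Delta$. Then $\mathbb E\,M_j^0(\mathrm{acc})$ is the probability of accepting an excerpt independent of the key and oracle, which is at most $\delta$. ∎

The last lemma is the general form of the counting argument in Section 3.

**Lemma 7.** *$\displaystyle\sum_{j=1}^m\Pr[\Lambda_j\ge B]\le\frac{rL\ln2}{\ln B-1}$.*

*Proof.* Condition on $V$ and the trials. A text $x$ and a complete sequence of $s$ answers determine $s$ distinct points outside $V$. The oracle takes the specified values on them with probability $2^{-s}$. So the joint probability of this text and these answers is at most $2^{-s}$, and
$$\prod_kz_k=2^s\Pr[\text{these answers}\mid X=x]\le\frac1{\Pr[X=x]}.$$
Taking logarithms and expectations gives $\mathbb E\sum_k\ln z_k\le L\ln2$, because $X$ has at most $L$ bits of entropy. This also holds with the conditioning removed.

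Let $d_k=\mathbb E[\ln z_k\mid\mathcal H_{k-1}]$. It is a relative entropy, so $d_k\ge0$. Each executed step has fewer than $r$ owners, chosen before the answer is revealed. Therefore
$$\sum_j\mathbb E\ln\Lambda_j=\mathbb E\sum_k|J_k|\,d_k\le rL\ln2.$$
The function $\ln u-1+1/u$ is nonnegative, and it is at least $\ln B-1$ when $u\ge B$. Since $\mathbb E[1/\Lambda_j]\le1$, we get $(\ln B-1)\Pr[\Lambda_j\ge B]\le\mathbb E\ln\Lambda_j$. Summing over $j$ proves the lemma. ∎

### 5.4 Completing the Proof

*Proof of Theorem 5.* Average the acceptance probabilities of the $m$ runs. Lemmas 5–7 give
$$\mathrm{Det}(\mu)\le\frac{rL\ln2}{m(\ln B-1)}+B\delta+2\Delta+\frac2B.$$
Since $m\ge r/(2\alpha B^{33/r})$ and $B\ge2^{17}$, the first term is at most $3B^{33/r}\alpha L/\log B$. Apply Lemma 3, and add the $\xi$ lost in forcing outputs into $\{0,1\}^L$. ∎

*Proof of Theorem 1.* For (a), let $B$ be a fixed integer power of $\lambda$ that exceeds $K$, $T$ and $L^{1+\varepsilon}\lambda^{c+1}$. Choose a constant $r\ge17$ with $B^{33/r}\le L^\varepsilon$. Then $B\delta$ and $\xi(B^{r^2+5})$ are negligible, so Theorem 5 gives
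$$\mathrm{Det}(\mu)\le L^{1+\varepsilon}\big(\alpha_t(\mu)+1/B\big)+7/B\le L^{1+\varepsilon}\alpha_t(\mu)+\lambda^{-c}.$$

For (b), let $c_0\le1$ be a security exponent as in Definition 3. Take $t=r=\lfloor\lambda^{c_0/4}\rfloor$ and $B=2^t$. Then $B^{r^2+5}\le2^{\lambda^{c_0}}$ and $3B^{33/r}\le2^{35}$. The remaining terms, including the one from $\alpha\le\alpha_t(\mu)+1/B$, sum to $O(L2^{-t})\le2^{-t/2}$. ∎

## 6 Removing Watermarks

### 6.1 Attacks on Every Black-Box Scheme

**Random erasures.** If each bit is erased independently with constant probability $\eta>0$, then $\alpha_t=(1-\eta)^t$. Applying Theorem 1(a) with $t=\lfloor c\log\lambda\rfloor$ for arbitrarily large $c$ shows that the detection probability is negligible. Filling erased positions with random bits simulates bit flips at rate $\eta/2$, so this recovers the random oracle separation of [GGW25, DMR25].

**Random strides.** The next attack keeps every $d$-th bit, for a random $d$.

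*Proof of Theorem 3(b).* Let $n=\lfloor L^{1/2-\varepsilon}\rfloor$ and $D=\lfloor L/(2n)\rfloor$. Choose the stride $d$ uniformly in $[D]$ and the start $a$ uniformly in $[\lfloor L/2\rfloor]$.

If $S$ contains $i<i'$, then $d$ divides $i'-i$. By the divisor bound there are $L^{o(1)}$ such strides. For each of them, at most $n$ starts put $i$ in $S$. Hence
$$\alpha_2(\mu)\le\frac{L^{o(1)}}D\cdot\frac n{\lfloor L/2\rfloor}=L^{-1-2\varepsilon+o(1)}.$$
Apply Theorem 1(a) with $t=2$, exponent $\varepsilon/2$ and a large enough $c$. ∎

**A fixed list.** The attacker in Theorem 4 needs only about $(1+\varepsilon)\log L$ random bits.

*Proof of Theorem 4.* For (a), draw $m=\lceil L^{1+\varepsilon}\rceil$ patterns, keeping each position independently with probability $1-\eta/2$. With probability $1-o(1)$, all of them have size at least $(1-\eta)L$.

Let $t=\lceil(2/\eta)\ln m\rceil$ and $s=\lceil t\log L\rceil+2$. A fixed $t$-window lies in a given pattern with probability at most $1/m$. So it lies in at least $s$ patterns with probability at most $1/s!\le1/(2L^t)$. By a union bound, some list has the required sizes and $\alpha_t(\mu)\le s/m=O(\log^2L)/m$. Apply Theorem 1(a) with exponent $\varepsilon/4$ and a large enough $c$.

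For (b), greedily choose pairwise disjoint windows of size $t=\lfloor(1-\eta)L^\varepsilon\rfloor$, one inside each pattern. In each window, the first $\lfloor t/2\rfloor$ positions form the context of each remaining position. All other contexts are empty. Every listed pattern has $|I|\ge t/2$, so $(\ast)$ applies with $\kappa=t/200$. Lemma 1 gives subexponential security. ∎

### 6.2 Which Attacks Can Be Survived

*Proof of Theorem 2.* Statement 3 immediately implies statement 1.

Assume statement 1. By Theorem 1(b), every distribution $\mu$ on $\mathcal F$ has $\alpha_t(\mu)\ge2^{-37}t/L$. Consider the finite zero-sum game in which one player picks $S\in\mathcal F$, the other picks a $t$-window $W$, and the second player wins if $W\subseteq S$. By the minimax theorem, some random window satisfies $\Pr[W\subseteq S]\ge2^{-37}t/L$ for all $S\in\mathcal F$. This is statement 2.

Assume statement 2, say with $\Pr[W\subseteq S]\ge\beta t/L$ for a constant $0<\beta\le1$. Shift $W$ cyclically by a uniform amount. The bound still holds because $\mathcal F$ is closed under shifts, and now $\Pr[i\in W]=t/L$ for every $i$.

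Independently for each $i$, draw $W_i$ from the distribution of $W$ conditioned on $i\in W$. Set $C_i=W_i\cap[i-1]$ if this set has at least $\lfloor t/2\rfloor$ elements, and $C_i=\emptyset$ otherwise. In any window, at least $t/2$ elements have that many predecessors. So for $S\in\mathcal F$,
$$\mathbb E|I|\ge\frac Lt\cdot\frac t2\cdot\Pr[W\subseteq S]\ge\frac{\beta t}2.$$
By a Chernoff bound, $|I|\ge\beta t/4$ except with probability $e^{-\beta t/16}$. Take $\kappa=\beta t/400$. Then $(\ast)$ and Lemma 1 give statement 3. ∎

**On the detector's query bound.** The lower bounds fail without a bound on $T$. For the uniform model, let $\mathsf{Wat}$ pick a random nonce $y$ of $\log^2\lambda$ bits and output $(\mathcal O(y,i))_{i\in[L]}$. A detector that tries every nonce recognizes every excerpt of at least $2\log^2\lambda$ bits, and both $\delta$ and $\xi(\mathrm{poly}(\lambda))$ are negligible. Quasi-polynomially many queries therefore overcome all the attacks in Section 6.1, while no polynomial number does.

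## 7 Open Problems

Our lower bounds concern black-box schemes. Can an efficient scheme based on LPN or on lattices detect every strided excerpt of uniform text that has $\mathrm{poly}(\lambda)$ bits, for a polynomial independent of $L$?

Theorem 2 assumes subexponential security. Under polynomial security, Theorem 1(a) loses a factor $L^{o(1)}$, and we do not know an exact characterization. We also do not have one for families that are not closed under shifts, or for models whose entropy is spread unevenly.
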